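\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Reg}{Reg}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Sharp Conditions on Threshold and Dwell-Time Schedules for Safeguarding Linear Controllers via Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learned linear controller can be safeguarded by falling back to a stabilizing gain for $t_k$ steps whenever the state norm reaches a threshold $M_k$. We determine which deterministic nondecreasing schedules $(M_k,t_k)$ make this safeguard harmless for linear plants with Gaussian noise. It is almost surely triggered finitely often, on every plant and for every gain sequence with a stabilizing limit, if and only if $M_k^2/\log k\to\infty$ and $t_k+M_k/M_{k-1}$ is unbounded. For deterministic gains and polynomially bounded schedules, we also characterize super-polynomial decay of the extra cost in the time-varying closed loop. In particular, a smooth threshold requires an unbounded dwell time, whereas a suitable staircase threshold requires none. The lower bound persists under learning. On a two-dimensional plant, the adaptive LQR algorithm of Wang and Janson has regret $\Omega(T\log^2T)$ with a positive probability that tends to one as the noise level grows, contrary to its stated guarantees. With a staircase threshold, their regret formula holds almost surely.
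\end{abstract}

\section{INTRODUCTION}

A feedback gain computed from noisy data may destabilize the plant. When a stabilizing gain $K_0$ is available, Lu and Mo~\cite{lm22} remove this risk with a simple safeguard: whenever $\|x\|$ reaches a threshold $M$, the learned gain $K_1$ is replaced by $K_0$ for $t$ steps. The Linear-Quadratic (LQ) cost is then $O(M^2)$ for any fixed $K_1$. A stabilizing $K_1$ loses only $O(t^{1/4}e^{-cM^2})$, provided $M$ and $t$ exceed plant-dependent constants. Since these constants are unknown, they let both parameters grow like $\log k$ with the time $k$. They show that the loss, evaluated with the parameters frozen at their values at step $k$, decays super-polynomially.

This paper determines how far that schedule can be relaxed. We analyze the closed loop as it is actually run, without freezing the parameters. The distinction matters because an oscillation that starts at a low threshold can grow with the threshold and never stop. For Gaussian noise and deterministic nondecreasing schedules, our results are as follows.
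\begin{enumerate}
\item We bound the probability of switching from above on every plant, and from below on an explicit family of plants. Both bounds are governed by the threshold at the last \emph{reset}, that is, the last step with a long dwell time or a large relative jump of the threshold.
\item Switching almost surely stops, on every plant and for all gains with a stabilizing limit, \emph{if and only if}
\begin{equation}
M_k^2/\log k\to\infty\qquad\text{and}\qquad \sup_{k\ge1}\,(t_k+M_k/M_{k-1})=\infty. \label{eq:cond}
\end{equation}
If the second condition fails, the exact optimal gain can cost order $M_k^2$ per step on average, the order of the bound in~\cite{lm22} for destabilizing gains. For deterministic gains and polynomially bounded schedules, a similar criterion characterizes super-polynomial decay of the loss. A staircase threshold with $t_k\equiv1$ meets both criteria.
\item The adaptive controller of Wang and Janson~\cite{wj21,wj22} uses $M_k=C_x\log k$ and $t_k\equiv1$, which violates~\eqref{eq:cond}. We give a plant on which its regret is \emph{superlinear} with positive probability, and with probability close to one when the noise is large. With any schedule satisfying~\eqref{eq:cond} and $M_k=O(\log k)$, the regret formula of~\cite{wj21} holds almost surely.
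\end{enumerate}

\subsection*{Related Works}

\paragraph*{Switched control systems}
Dwell time is a classical sufficient condition for stable switching~\cite{morse}, and it plays that role in recent learning-based schemes~\cite{chekan,nakamura}. The safeguard of~\cite{lm22} has been extended to an input-based trigger and heavy-tailed noise~\cite{lm22b}, and to partial observations~\cite{lm22c}. These works give upper bounds for sufficiently long dwell times. The closest precedent for our construction is~\cite[Appendix B]{lm21}, where a noise-free simulation with a fixed threshold oscillates between two stable matrices. We use the same mechanism, and prove that it can occur with the optimal gain and survive noise, a growing threshold and learning.

\paragraph*{Adaptive LQR}
Wang and Janson state that their cutoff is breached finitely often, and derive exact regret asymptotics~\cite{wj21} and an $O_p(\sqrt T)$ bound~\cite{wj22}. Lu and Mo~\cite{lm23} pointed out that the analysis in~\cite{wj21} does not exclude frequent switching between noncommuting closed-loop matrices. They proved finitely many triggers and almost sure $\tilde O(\sqrt T)$ regret for a controller with logarithmic threshold and dwell time. Jedra and Prouti\`ere~\cite{jedra} use hysteresis for a similar purpose. To our knowledge, neither a counterexample to the guarantees of~\cite{wj21,wj22} nor a necessary and sufficient condition on the schedule has appeared before.

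\paragraph*{Simulated annealing}
Raising the threshold amounts to lowering the noise level. Our comparison of the rates of entering and leaving an oscillation follows the idea behind the cooling schedules of Hajek~\cite{hajek}, although no result on annealing is used.

\subsection*{Outline}
Section~\ref{sec:problem} defines the problem and presents the hard plants. Section~\ref{sec:theory} proves the bounds and the characterization. Section~\ref{sec:adaptive} treats adaptive LQR, and Section~\ref{sec:conclusion} concludes.

\subsection*{Notations}
The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, and $\|v\|_P^2=v^\top Pv$. The $i$-th coordinate of $v$ is $v^{(i)}$. A sequence is \emph{negligible} if its absolute value is $O(k^{-a})$ for every $a>0$. Positive constants $C,c$ may change from line to line. For $\zeta\sim\mathcal N(0,1)$ and $z\ge0$, let $\psi(z)=\Pb(|\zeta|\ge z)$. A change of variables and Jensen's inequality give
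\begin{equation}
\psi(z)=e^{-z^2/2}\,\E e^{-z|\zeta|}\ge e^{-z^2/2-z}. \label{eq:psi}
\end{equation}
A Gaussian variable with any mean and standard deviation at least $s$ has modulus at least $z$ with probability at least $\psi(z/s)$.

\section{PROBLEM FORMULATION AND SCHEDULED SWITCHING STRATEGY}\label{sec:problem}

The plant is
\begin{equation*}
x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_0=0,
\end{equation*}
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $(A,B)$ controllable, and i.i.d.\ noise $w_k\sim\mathcal N(0,W)$, $W\succ0$. The stage cost is $\|x_k\|_Q^2+\|u_k\|_R^2$ with $Q,R\succ0$. Let $P^*$ be the positive definite solution of the Riccati equation, $K^*$ the optimal gain, and $J^*=\tr(WP^*)$. An \emph{instance} consists of these data and a fallback gain $K_0$ for which $A_0=A+BK_0$ is stable.

A \emph{schedule} is a pair of deterministic nondecreasing sequences, of thresholds $M_k>0$ and of integer dwell times $t_k\ge1$. Algorithm~\ref{alg} runs the safeguard of~\cite{lm22} with such a schedule. It allows independent probing inputs $\eta_k\sim\mathcal N(0,\nu_k^2I)$, where $\nu_k\ge0$ is deterministic and bounded. The primary gain $K_{1,k}$ is measurable with respect to the $\sigma$-algebra $\F_k$ generated by $\{w_i,\eta_i:i<k\}$.

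\begin{algorithm}[!htbp]
\begin{algorithmic}[1]
\State $\xi\gets0$
\For{$k=0,1,2,\dots$}
  \If{$\xi=0$ and $\|x_k\|\ge M_k$}
    \State $\xi\gets t_k$ \Comment{$k$ is a \emph{trigger}}
  \EndIf
  \If{$\xi>0$}
    \State $u_k\gets K_0x_k+\eta_k$, \ $\xi\gets\xi-1$ \Comment{fallback step}
  \Else
    \State $u_k\gets K_{1,k}x_k+\eta_k$ \Comment{primary step}
  \EndIf
\EndFor
\end{algorithmic}
\caption{Scheduled switching strategy}\label{alg}
\end{algorithm}

Let $F_k$ be the event that $k$ is a fallback step. For deterministic gains and no probing, let $(\check x_k,\check u_k)$ be the trajectory under $\check u_k=K_{1,k}\check x_k$ with the same noise. The loss at step $k$ is
\begin{equation*}
\ell_k=\E\big(\|x_k\|_Q^2+\|u_k\|_R^2\big)-\E\big(\|\check x_k\|_Q^2+\|\check u_k\|_R^2\big).
\end{equation*}
Since the plant is unknown, one schedule must serve all instances. We call a schedule
\begin{itemize}
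\item \emph{silent} if there are almost surely finitely many triggers, for every instance, every $(\nu_k)$ and every gain sequence that almost surely converges to a stabilizing gain;
\item \emph{efficient} if $\ell_k$ is negligible for every instance and every deterministic gain sequence that converges to a stabilizing gain.
\end{itemize}
All our lower bounds use the following family.

\begin{example}\label{ex}
For $\kappa\ge2$, let $\mathcal P_\kappa$ be the instance with $B=Q=R=I_2$, $W=\sigma^2I_2$ and
\begin{equation*}
A=\begin{bmatrix}0&0\\2\kappa&0\end{bmatrix},\qquad K_0=\begin{bmatrix}1/2&1/2\\-2\kappa&0\end{bmatrix}.
\end{equation*}
We take $\sigma=1$ until Section~\ref{sec:adaptive}. The Riccati equation reads $P=I+A^\top P(I+P)^{-1}A$, so $P^*=\operatorname{diag}(1+2\kappa^2,1)$, $K^*=-A/2$ and $J^*=\sigma^2(2+2\kappa^2)$. Write $x_k=(p_k,q_k)$ and $s_k=p_k+q_k$. The closed loop is
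\begin{equation}
x_{k+1}=\begin{cases}(s_k/2,\ 0)+d_k&\text{on }F_k,\\ (0,\ \kappa p_k)+d_k&\text{on }F_k^c,\end{cases}
\qquad d_k=w_k+\eta_k+(K_{1,k}-K^*)x_k\one_{F_k^c}. \label{eq:modes}
\end{equation}

Suppose for illustration that $d_k=0$, that $M,t$ are constant, and that $\kappa\ge2^t$. Two primary steps in a row would bring the state to zero. However, from $(p,0)$ with $2^{-t}M\le|p|<M$, the first one leads to $(0,\kappa p)$ and causes a trigger. The fallback then moves the state to the first axis and releases it in the range where it started. The second primary step never takes place.
\end{example}

For large $\kappa$, this oscillation can follow a gradually rising threshold. It is ended by a long dwell time or by a sudden large increase of the threshold. Accordingly, for an integer $L\ge2$, we call $j\ge1$ an \emph{$L$-reset} if
\begin{equation*}
t_j\ge L\qquad\text{or}\qquad M_j\ge LM_{j-1}.
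\end{equation*}
Let $r_L(k)$ be the last $L$-reset in $[1,k]$, or $0$ if there is none. The \emph{effective threshold} is $\bar M_L(k)=M_{r_L(k)}$.

\section{MAIN THEORETICAL RESULTS}\label{sec:theory}

This section bounds the probability of switching in terms of the effective threshold, and then characterizes silent and efficient schedules. The lemmas are proved in the Appendix.

\subsection{Upper bound on the probability of a trigger}

Let $D_k=\max_{i<k}\|w_i+B\eta_i\|$. The closed loop can be written as
\[
x_{k+1}=A_0x_k+B(K_{1,k}-K_0)x_k\one_{F_k^c}+w_k+B\eta_k,
\]
and $\|x_k\|<M_k$ on $F_k^c$. Since $A_0$ is stable,
\begin{equation}
\|x_k\|\le C(M_{k-1}+D_k),\qquad k\ge1, \label{eq:safe}
\end{equation}
where $C$ depends only on $A,B,K_0$ and a bound on $\sup_k\|K_{1,k}\|$.

Let $\Phi_{k,j}=(A+BK_{1,k-1})\cdots(A+BK_{1,j})$. If $K_{1,k}$ has a stabilizing limit, all but finitely many factors are uniform contractions in a Lyapunov norm of the limit. Hence, for some $C$ and $\rho\in(0,1)$,
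\begin{equation}
\|\Phi_{k,j}\|\le C\rho^{k-j}\quad\text{and}\quad\|A_0^{k-j}\|\le C\rho^{k-j}\qquad\text{for all }k\ge j. \label{eq:decay}
\end{equation}
The next lemma says that, after a reset, only large noise can restart the switching.

\begin{lemma}\label{lem:reset}
Let $M_k\to\infty$, and fix a sample path on which $K_{1,k}$ converges to a stabilizing gain. There are $C,L$, depending only on $A,B,K_0$ and the gain sequence, and $r_0$, depending only on $L$ and the schedule, with the following property. If $r\ge r_0$ is an $L$-reset and $j$ is the first trigger with $j\ge r$, then $M_j\le CD_j$.
\end{lemma}

\begin{theorem}\label{thm:upper}
Fix an instance, probing variances, and a deterministic gain sequence with a stabilizing limit. There are $L,C,c$ such that every schedule with $M_k\to\infty$ satisfies, for all sufficiently large $k$,
\begin{equation*}
\Pb(k\text{ is a trigger})\le Ck\exp\big(-c\,\bar M_L(k)^2\big).
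\end{equation*}
\end{theorem}

\begin{proof}
Take $L$ from Lemma~\ref{lem:reset}. If $r_L(k)$ is bounded, the right side eventually exceeds one. Otherwise $r=r_L(k)\ge r_0$ for large $k$. If $k$ is a trigger, the first trigger $j\ge r$ satisfies $j\le k$, so $M_r\le M_j\le CD_j\le CD_k$. A union bound over the $k$ Gaussian vectors in $D_k$ completes the proof.
\end{proof}

\subsection{Lower bound with the optimal gain}

Consider $\mathcal P_\kappa$ and define
\begin{equation*}
G_k=F_{k-1}^c\cap F_k^c,\qquad X_k=G_k\setminus G_{k-1}=F_{k-2}\cap F_{k-1}^c\cap F_k^c.
\end{equation*}
Thus $G_k$ means two primary steps in a row, and $X_k$ means that an oscillation ends at step $k$. The following pathwise statement holds for any primary gains and probing.

\begin{lemma}\label{lem:escape}
On $X_k$ there is a trigger $j\ge1$ with $j+t_j=k-1$, and
\begin{equation*}
2^{-t_j}M_j\le M_k/\kappa+3\max_{j-1\le i\le k-1}\|d_i\|.
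\end{equation*}
\end{lemma}

For large $\kappa$ and in the absence of resets, ending an oscillation therefore takes a disturbance proportional to $M_k$, with a factor independent of $\kappa$. Starting one takes a disturbance of order only $M_k/\kappa$. This asymmetry gives the lower bound.

\begin{theorem}\label{thm:lower}
For every $L\ge2$, $\delta\in(0,1)$ and $\gamma>0$ there is a $\kappa$ with the following property. On $\mathcal P_\kappa$, with $K_{1,k}\equiv K^*$ and no probing, every schedule satisfies
\begin{equation*}
\Pb(F_{k-1}\cup F_k)\ge(1-\delta)\exp\big(-\gamma\,\bar M_L(k)^2\big)\qquad\text{for all }k\ge2.
\end{equation*}
\end{theorem}

\begin{proof}
Here $d_i=w_i$. Let $h_i=\Pb(G_i^c)$ and $\lambda=(2L)^{-L-1}$. Fix $k\ge2$ and put $r=r_L(k)$.

\emph{a) Starting an oscillation.} By~\eqref{eq:modes}, $G_i$ implies $|\kappa p_{i-1}+w_{i-1}^{(2)}|<M_i$. Given $\F_{i-2}$, the variable inside the modulus is Gaussian with variance $\kappa^2+1$. Hence, for every $\kappa\ge2$ and $i\ge2$,
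\begin{equation}
\Pb(G_i^c\mid\F_{i-2})\ge\pi_i:=\psi(M_i/\kappa). \label{eq:entry}
\end{equation}

\emph{b) Ending an oscillation.} Assume $\kappa\ge2/\lambda$, and let $r+L+2\le i\le k$. Since $(r,k]$ contains no $L$-reset, $t_j\le L-1$ for all $j\le i$. On $X_{i-1}\cup X_i$, the trigger in Lemma~\ref{lem:escape} thus satisfies $j\ge i-L-1>r$. It follows that $M_i\le L^{L+1}M_j$ and $2^{-t_j}M_j\ge4\lambda M_i$. The lemma then gives $\|w_l\|\ge\lambda M_i$ for some $l\in[i-L-2,i-1]$. In dimension two $\Pb(\|w_l\|\ge z)=e^{-z^2/2}$, so
\[
\Pb(X_{i-1}\cup X_i)\le(L+2)e^{-\lambda^2M_i^2/2}.
\]
By~\eqref{eq:psi}, $\pi_i\ge\exp(-\lambda^2M_i^2/8-\lambda M_i/2)$. Hence there is an $M^\circ$, depending only on $L$ and $\delta$, such that $\Pb(X_{i-1}\cup X_i)\le\delta\pi_i$ whenever also $M_i\ge M^\circ$.

\emph{c) Comparing the two.} Call $i\le k$ \emph{late} if $i\ge r+L+2$ and $M_i\ge M^\circ$. We have $G_i\subset(G_i\cap G_{i-2})\cup X_{i-1}\cup X_i$ and $G_{i-2}\in\F_{i-2}$. For late $i$, parts a) and b) give $1-h_i\le(1-\pi_i)(1-h_{i-2})+\delta\pi_i$, that is,
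\begin{equation}
h_i\ge(1-\pi_i)h_{i-2}+\pi_i(1-\delta)\ge\min\{h_{i-2},1-\delta\}. \label{eq:rec}
\end{equation}
Let $i$ be the first of $k,k-2,k-4,\dots$ that is not late. Then $i\ge\max\{r,2\}$, and either $M_i\le L^{L+1}M_r$ or $M_i<M^\circ$. By~\eqref{eq:entry} and~\eqref{eq:rec},
\[
h_k\ge\min\{1-\delta,\psi(z)\},\qquad z=(L^{L+1}M_r+M^\circ)/\kappa.
\]
Finally, $z^2/2+z\le C(1+M_r^2)/\kappa$, with $C$ depending only on $L,\delta$. By~\eqref{eq:psi}, $\psi(z)\ge(1-\delta)e^{-\gamma M_r^2}$ once $\kappa$ is large in terms of $L,\delta,\gamma$.
\end{proof}

\begin{corollary}\label{cor:trap}
Suppose $\sup_k(t_k+M_k/M_{k-1})<\infty$, and let $\delta\in(0,1)$. There are $\kappa$ and $c>0$ such that on $\mathcal P_\kappa$, with $K_{1,k}\equiv K^*$ and no probing, for all $k,T\ge2$,
\[
\Pb(F_{k-1}\cup F_k)\ge1-\delta,\qquad\sum_{j=0}^{T}\E\|x_j\|^2\ge c\sum_{j=2}^TM_j^2.
\]
\end{corollary}

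\begin{proof}
Choose $L$ larger than the supremum, so that $\bar M_L\equiv M_0$. Apply Theorem~\ref{thm:lower} with $\delta/2$ and $\gamma=\delta/(2M_0^2)$ to get the first claim. On $F_{k-1}\cup F_k$ there is a trigger $j\in[k-L,k]$, and $\|x_j\|\ge L^{-L}M_k$. Summing over $k$ gives the second.
\end{proof}

\subsection{Characterization of silent and efficient schedules}

The two bounds combine into the main theorem of this section.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item A schedule is silent if and only if it satisfies~\eqref{eq:cond}.
\item A schedule with polynomially bounded $M_k$ and $t_k$ is efficient if and only if
\begin{equation}
\bar M_L(k)^2/\log k\to\infty\qquad\text{for every }L\ge2. \label{eq:eff}
\end{equation}
\end{enumerate}
Both conditions are already necessary on the instances $\mathcal P_\kappa$ with $K_{1,k}\equiv K^*$ and no probing.
\end{theorem}

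\begin{proof}
\emph{a) Sufficiency of~\eqref{eq:cond}.} By the Borel--Cantelli lemma, $D_k=O(\sqrt{\log k})=o(M_k)$ almost surely. Fix such a path on which the gains have a stabilizing limit, and take $C,L$ from Lemma~\ref{lem:reset}. By~\eqref{eq:cond} there are infinitely many $L$-resets. Choose one, $r\ge r_0$, such that $CD_j<M_j$ for all $j\ge r$. The lemma excludes any trigger from $r$ on.

\emph{b) Necessity of~\eqref{eq:cond}.} If the supremum is finite, Corollary~\ref{cor:trap} and the reverse Fatou lemma give infinitely many fallback steps with probability at least $1-\delta$. Each trigger accounts for only finitely many of them.

Suppose instead that $M_k^2\le C\log k$ for infinitely many $k$. For large $\kappa$, \eqref{eq:psi} gives $\pi_k\ge k^{-1/2}$ for infinitely many $k$. Since $\pi_i$ is nonincreasing, $\sum_i\pi_{2i}=\infty$. By~\eqref{eq:entry} and the conditional Borel--Cantelli lemma, $G_{2i}$ almost surely fails infinitely often.

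\emph{c) Sufficiency of~\eqref{eq:eff}.} The event $F_k$ requires a trigger $j$ with $j+t_j>k$. As $t_j$ is polynomially bounded, this forces $j\ge ck^{a}$ for some $a>0$. Therefore
\begin{equation}
\Pb(k\text{ is a trigger})\text{ negligible}\quad\Longrightarrow\quad\Pb(F_k)\text{ negligible}. \label{eq:imp}
\end{equation}
The premise holds by~\eqref{eq:eff} and Theorem~\ref{thm:upper}. As in~\cite[Section III-B]{lm22}, write
\[
x_k-\check x_k=\sum_{j<k}\Phi_{k,j+1}B(K_0-K_{1,j})x_j\one_{F_j}.
\]
By~\eqref{eq:decay} and the Minkowski and Cauchy--Schwarz inequalities,
\[
(\E\|x_k-\check x_k\|^2)^{1/2}\le C\sum_{j<k}\rho^{k-j}(\E\|x_j\|^4)^{1/4}\,\Pb(F_j)^{1/4}.
\]
The fourth moments grow at most polynomially by~\eqref{eq:safe}, so the right side is negligible. The same holds for the mean square of $u_k-\check u_k=K_{1,k}(x_k-\check x_k)+(K_0-K_{1,k})x_k\one_{F_k}$. Since $(\check x_k,\check u_k)$ is bounded in mean square, $\ell_k$ is negligible.

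\emph{d) Necessity of~\eqref{eq:eff}.} Fix $L$, and take $\kappa$ from Theorem~\ref{thm:lower} with $\delta=1/2$, $\gamma=1$. The expected stage cost on $\mathcal P_\kappa$ is
\[
(1+\kappa^2)\E p_k^2+\E q_k^2+e_k,\qquad e_k=\E\big[(3\kappa^2p_k^2+s_k^2/4)\one_{F_k}\big].
\]
By~\eqref{eq:modes}, $\E p_k^2\ge1$ for $k\ge1$. For $k\ge2$,
\[
\E q_k^2=1+\kappa^2\E[p_{k-1}^2\one_{F_{k-1}^c}]\ge1+\kappa^2-e_{k-1}/3,
\]
and the unswitched expected cost is $2+2\kappa^2$. Thus $e_k\le\ell_k+e_{k-1}/3$, so $e_k$ is negligible if $\ell_k$ is. Since $\|x_k\|^2\le3p_k^2+2s_k^2$, we have $\Pb(k\text{ is a trigger})\le8e_k/M_0^2$. By~\eqref{eq:imp} and Theorem~\ref{thm:lower}, $\exp(-\bar M_L(k)^2)$ is negligible, which is~\eqref{eq:eff}.
\end{proof}

\begin{corollary}\label{cor:stairs}
The following schedules are both silent and efficient:
\begin{enumerate}
\item any polynomially bounded schedule with $M_k^2/\log k\to\infty$ and $t_k\to\infty$;
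\item $t_k\equiv1$, with $M_k$ the largest factorial not exceeding $\max\{1,\log(k+1)\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case every large $k$ is an $L$-reset. In the second, for large $k$, if $M_k=l!$ then the last jump had ratio at least $l$, and $M_k\ge\log(k+1)/(l+1)=(\log k)^{1-o(1)}$. In both cases $\bar M_L(k)=M_k$ eventually, and~\eqref{eq:cond} and~\eqref{eq:eff} follow.
\end{proof}

Thus the threshold $\log k$ of~\cite{lm22} can be lowered to any order above $\sqrt{\log k}$, but not to $O(\sqrt{\log k})$. The dwell time can grow arbitrarily slowly, and it can stay bounded only if the threshold has unbounded relative jumps. These statements are asymptotic. By Theorem~\ref{thm:lower}, a schedule whose first $L$-reset comes late has a correspondingly long transient on some plant.

The staircase would be rejected by an analysis with frozen parameters. Indeed, take $L=2$ and $\kappa$ as in Theorem~\ref{thm:lower}. For a constant threshold $M\ge M^\circ$ and $t=1$, \eqref{eq:rec} gives $\liminf h_k\ge1-\delta$, so the average cost is at least $(1-\delta)M^2/2$. Along the staircase the frozen loss therefore diverges, while $\ell_k$ is negligible.

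\section{APPLICATION TO ADAPTIVE LQR}\label{sec:adaptive}

We now let the primary gain be learned from the switched trajectory, as in~\cite[Algorithm 1]{wj21}. Set $K_{1,0}=K_{1,1}=K_0$. For $k\ge2$, estimate $\Theta=[A\ B]$ by least squares from the first $k-1$ transitions. Let $K_{1,k}$ be the optimal gain of the estimate if the estimate is stabilizable and that gain has norm at most $C_K$, and let $K_{1,k}=K_0$ otherwise. Here $C_K>\|K^*\|$ is a parameter. We assume that, for some $c>0$,
\begin{equation}
\nu_k\to0,\qquad\nu_k^2\ge c(k+1)^{-1/2}. \label{eq:probe}
\end{equation}
This covers the variances of order $k^{-1/2}$ used in~\cite{wj22}. It also covers those of~\cite{wj21}, namely $\nu_0=\nu_1=\tau>0$ and
\begin{equation}
\nu_k^2=\tau^2k^{\beta-1}\log^\alpha k\ \ (k\ge2),\qquad\beta\in[1/2,1),\quad\alpha>3/2\text{ if }\beta=1/2. \label{eq:wj}
\end{equation}
Both papers use the schedule
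\begin{equation}
M_k=C_x\log\max\{k,2\},\qquad t_k\equiv1, \label{eq:cutoff}
\end{equation}
with any $C_x>0$. Their cutoff has a strict inequality, which matters only on a null event. Define
\[
\Reg(T)=\sum_{k<T}\big(\|x_k\|_Q^2+\|u_k\|_R^2\big)-TJ^*.
\]
We need a consistency estimate that holds however often the controller switches, and that is uniform in the noise level.

\begin{lemma}\label{lem:ls}
Consider an instance with $W=\sigma^2W_0$, where $W_0\succ0$ is fixed. Assume~\eqref{eq:probe} and $M_k=O(\log k)$, and let $\epsilon>0$. There is a $k_1$, independent of $\sigma$, such that for all $\sigma\ge1$ and $k\ge\max\{k_1,\sigma^{40}+1\}$,
\[
\Pb\Big(\sup_{i\ge k}\|K_{1,i}-K^*\|>\epsilon\Big)\le\exp(-k^{1/40}).
\]
\end{lemma}

\subsection{Superlinear regret with a smooth cutoff}

\begin{theorem}\label{thm:wj}
Run the adaptive controller on $\mathcal P_{10}$ with $\sigma\ge1$, the schedule~\eqref{eq:cutoff}, any $C_x>0$ and $C_K>10$, and any probing satisfying~\eqref{eq:probe}. Let $\mathcal T$ be the event that, from some time on, at least one of every two consecutive steps is a trigger. Then $\Pb(\mathcal T)>0$, and $\Pb(\mathcal T)\to1$ as $\sigma\to\infty$ with the other parameters fixed. On $\mathcal T$,
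\[
\liminf_{T\to\infty}\frac{\Reg(T)}{T\log^2T}\ge\frac{C_x^2}{2}.
\]
\end{theorem}

\begin{proof}
A trigger at $k$ costs at least $M_k^2$, which gives the last claim. Put $a_k=M_k/\sigma$ and $\epsilon=0.003$. Let $N$ be so large that Lemma~\ref{lem:ls} applies at $N-3$ and that, for all $k\ge N$,
\begin{equation}
M_{k-2}\ge0.998M_k,\qquad\nu_{k-3}^2\le0.01,\qquad a_k\ge200. \label{eq:N}
\end{equation}
Let $E$ be the event that $\|K_{1,i}-K^*\|\le\epsilon$ for all $i\ge N-3$. On $E$, we have $\|d_i-w_i-\eta_i\|\le0.003M_i$ for these $i$.

\emph{a) Starting an oscillation.} For $k\ge N$ define
\[
Y_k=\big\{|10p_{k-1}+w_{k-1}^{(2)}+\eta_{k-1}^{(2)}|\ge1.003M_k\big\}\in\F_k.
\]
By~\eqref{eq:modes}, $E\cap Y_k\subset G_k^c$. Given $\F_{k-2}$, the variable inside the modulus is Gaussian with standard deviation at least $10\sigma$. By~\eqref{eq:psi} and $a_k\ge200$,
\begin{equation}
\Pb(Y_k\mid\F_{k-2})\ge\psi(0.1003a_k)\ge e^{-a_k^2/180}. \label{eq:Y}
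\end{equation}

\emph{b) Ending an oscillation.} On $E\cap X_k$ with $k>N$, Lemma~\ref{lem:escape} applies with $j=k-2$. It gives an $i\in[k-3,k-1]$ with $3\|d_i\|\ge0.399M_k$, hence $\|w_i+\eta_i\|\ge0.13M_k$. The covariance of $w_i+\eta_i$ is $(\sigma^2+\nu_i^2)I_2$, and $\sigma^2+\nu_i^2\le1.01\sigma^2$. Therefore
\[
\Pb(E\cap X_k)\le3\exp(-0.13^2a_k^2/2.02)\le3e^{-a_k^2/120}.
\]
Let $\theta=C_x^2\sigma^{-2}\log N$, so that $a_k^2\ge\theta\log k$ for $k\ge N$. If $\theta\ge150$, the sum of these probabilities over $k>N$ is at most $12N^{1-\theta/120}$.

\emph{c) Choosing $N$.} If $G_l$ fails and no later $X_k$ occurs, then $G_k$ fails for all $k\ge l$. Since $t_k\equiv1$, this implies $\mathcal T$. Hence, for $\theta\ge150$,
\begin{equation}
\Pb(\mathcal T)\ge\Pb\Big(\bigcup_{l=N}^{2N}Y_l\Big)-12N^{1-\theta/120}-\exp\big(-(N-3)^{1/40}\big). \label{eq:T}
\end{equation}
For fixed $\sigma$, let $N\to\infty$, so that $\theta\to\infty$. By~\eqref{eq:Y} the first term is at least $N^{-\theta/180}=\exp(-O(\log^2N))$. This dominates the other two terms, so $\Pb(\mathcal T)>0$.

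For $\sigma\to\infty$, take $N=\lceil\exp(150\sigma^2/C_x^2)\rceil$. All requirements on $N$ hold for large $\sigma$, we have $150\le\theta=150+o(1)$, and the last two terms in~\eqref{eq:T} tend to zero. For $l\le2N$, the bound in~\eqref{eq:Y} is at least $N^{-5/6-o(1)}$. Conditioning successively along $l=N,N+2,\dots$, the probability that no $Y_l$ occurs is at most $\exp(-N^{1/6-o(1)})\to0$.
\end{proof}

Theorem~\ref{thm:wj} contradicts the finiteness of cutoffs asserted in~\cite{wj21}, and the regret theorems \cite[Theorem 2]{wj21} and \cite[Theorem 2]{wj22}, as stated in the arXiv versions. Those papers subtract the realized cost of $K^*$ instead of $TJ^*$. That cost is $O(T)$ almost surely, so the contradiction is unaffected. Note that the learning itself succeeds: by Lemma~\ref{lem:ls}, $K_{1,k}\to K^*$ almost surely, also on $\mathcal T$.

\subsection{Exact regret with a silent schedule}

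The formula proposed in~\cite{wj21} becomes correct once the schedule is changed, for example to the staircase of Corollary~\ref{cor:stairs}. It then holds almost surely rather than only in probability. The proof is in the Appendix.

\begin{theorem}\label{thm:repair}
On any instance, run the adaptive controller with $C_K>\|K^*\|$, the probing~\eqref{eq:wj}, and a schedule satisfying~\eqref{eq:cond} and $M_k=O(\log k)$. Almost surely there are finitely many triggers, and
\[
\frac{\Reg(T)}{T^\beta\log^\alpha T}\to\frac{\tau^2}{\beta}\tr(R+B^\top P^*B).
\]
\end{theorem}

\section{CONCLUSION}\label{sec:conclusion}

For the state-norm safeguard with a deterministic nondecreasing schedule, the worst-case rate of switching is governed by the threshold at the last reset. This yields exact conditions for switching to stop and, for deterministic gains and polynomially bounded schedules, for its cost to decay super-polynomially. It also shows that a smooth cutoff without dwell time can leave a consistent adaptive controller with superlinear regret. Data-dependent schedules, and the choice among admissible schedules over a finite horizon, are left open.

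\section*{APPENDIX}

\subsection*{Proof of Lemma~\ref{lem:reset}}

If no trigger precedes $j$, all earlier steps are primary, and~\eqref{eq:decay} gives $M_j\le\|x_j\|\le CD_j$. Otherwise let $i$ be the preceding trigger, so that $1\le i<r$. The steps from $i$ to $j-1$ consist of $t_i$ fallback steps followed only by primary steps. By~\eqref{eq:decay} and then~\eqref{eq:safe},
\begin{equation}
M_j\le\|x_j\|\le C(\rho^{t_i}\|x_i\|+D_j)\le C_1(\rho^{t_i}M_{i-1}+D_j), \label{eq:two}
\end{equation}
where $C_1$ does not depend on the schedule. Choose $L\ge2$ with $C_1\max\{\rho^L,1/L\}\le1/2$. Let $j_L$ be the first index with $t_{j_L}\ge L$, and choose $r_0$ with $M_{r_0}\ge LM_{j_L}$. If there is no such index, take $r_0=1$.

We claim that $t_i\ge L$ or $M_{i-1}\le M_j/L$. If $M_r\ge LM_{r-1}$, then $M_{i-1}\le M_{r-1}\le M_j/L$. If $t_r\ge L$ and $t_i<L$, then $i<j_L$ and $M_{i-1}\le M_{j_L}\le M_j/L$. This proves the claim. Hence $C_1\rho^{t_i}M_{i-1}\le M_j/2$, and~\eqref{eq:two} gives $M_j\le2C_1D_j$. \qed

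\subsection*{Proof of Lemma~\ref{lem:escape}}

On $X_k$ a block of fallback steps ends at $k-2$. Let $j$ be its trigger and $t=t_j$, so that $j+t=k-1$. We have $j\ge1$ because $x_0=0$. Let $\Delta$ be the maximum in the statement.

Whichever mode was used at step $j-1$, \eqref{eq:modes} shows that one coordinate of $x_j$ has modulus at most $\Delta$. Since $\|x_j\|\ge M_j$, it follows that $|s_j|\ge M_j-2\Delta$. At each step $i$ of the block, $|s_{i+1}-s_i/2|\le\sqrt2\Delta$ and $|p_{i+1}-s_i/2|\le\Delta$. Using the first inequality $t-1$ times and the second once,
\[
|p_{k-1}|\ge2^{-t}(M_j-2\Delta)-\sqrt2(1-2^{1-t})\Delta-\Delta\ge2^{-t}M_j-(1+\sqrt2)\Delta.
\]
Steps $k-1$ and $k$ are primary, so $\kappa|p_{k-1}|\le|q_k|+\Delta\le M_k+\Delta$. The claim follows from $1+\sqrt2+1/\kappa\le3$. \qed

\subsection*{Proof of Lemma~\ref{lem:ls}}

We use two published facts. First, the optimal gain is well defined near a stabilizable $\Theta$, and its error there is at most a constant times the parameter error~\cite{sf}. Second, we use~\cite[Theorem 1]{aps}. Let the vectors $y_j$ be $\mathcal G_j$-measurable for a filtration $(\mathcal G_j)$, let the scalars $\varepsilon_j$ be $\mathcal G_{j+1}$-measurable and $s$-sub-Gaussian given $\mathcal G_j$, and put $U_N=\sum_{j<N}y_jy_j^\top$. With probability at least $1-\delta$, for all $N$,
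\begin{equation}
\Big\|\sum_{j<N}y_j\varepsilon_j\Big\|_{(I+U_N)^{-1}}^2\le s^2\big(\log\det(I+U_N)+2\log(1/\delta)\big). \label{eq:sn}
\end{equation}

Let $z_j=(x_j,u_j)$, $V_N=\sum_{j<N}z_jz_j^\top$ and $b=N^{1/40}$. Assume that $N$ is large and $b\ge\sigma$. Constants below are independent of $N$ and $\sigma$. The event $\mathcal E$ that $\|w_j\|,\|\eta_j\|\le b^2$ for all $j<N$ fails with probability at most $CNe^{-cb^2}$. The gains are bounded by $\max\{C_K,\|K_0\|\}$, so on $\mathcal E$, \eqref{eq:safe} gives $\|z_j\|\le Z:=Cb^2$ for $j<N$. Let $\omega=\lambda_{\min}(W_0)^{1/2}$. We may assume $Z\ge\omega$.

We bound $\lambda_{\min}(V_N)$ by a small-ball argument in the manner of~\cite{smtjr}. Fix a unit vector $v=(v_x,v_u)$, and note that $\psi(1/2)>0.6$.
\begin{itemize}
\item If $\|v_u\|\ge\omega/(8Z)$, then given $\F_j$ the variable $v^\top z_j$ is Gaussian with standard deviation $\|v_u\|\nu_j$. So $|v^\top z_j|\ge cN^{-1/4}/Z$ with conditional probability at least $0.6$.
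\item Otherwise $\|v_x\|\ge1/2$. For $j\ge1$, we have $|v_x^\top x_j|\ge\omega/4$ with probability at least $0.6$ given $\F_{j-1}$. On $\mathcal E$ this implies $|v^\top z_j|\ge\omega/8$.
\end{itemize}
In either case, Azuma's inequality shows that at least $N/2$ of these events occur, except with probability $e^{-cN}$. On $\mathcal E$ we then have $\|V_N^{1/2}v\|\ge cN^{1/4}/Z$. Take a union bound over a $1/N$-net of the unit sphere, with at most $(3N)^{n+m}$ points. Passing from the net to the sphere costs at most $\|V_N^{1/2}\|/N\le Z/\sqrt N$, so
\[
\lambda_{\min}(V_N)\ge cN^{1/2}b^{-4}\ge1.
\]
The estimate from $N$ transitions satisfies $\hat\Theta_N-\Theta=(\sum_{j<N}w_jz_j^\top)V_N^{-1}$. Apply~\eqref{eq:sn} to each coordinate of $w_j$, with $y_j=z_j$, with $\mathcal G_j$ generated by $\F_j$ and $\eta_j$, and with $\delta=e^{-b^2}$. Outside an event of total probability at most $CN\exp(-cN^{1/20})$,
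\[
\|\hat\Theta_N-\Theta\|^2\le Cb^4/\lambda_{\min}(V_N)\le CN^{-3/10}.
\]
For large $N$, the resulting gain is within $\epsilon$ of $K^*$ and has norm below $C_K$. Summing the probabilities over $N\ge k-1$ proves the lemma. \qed

\subsection*{Proof of Theorem~\ref{thm:repair}}

All statements hold almost surely, and constants may be random. By Lemma~\ref{lem:ls} with $\sigma=1$, $K_{1,k}\to K^*$. By Theorem~\ref{thm:main} the triggers stop. Hence~\eqref{eq:decay} gives $\sum_{k<T}\|z_k\|^2=O(T)$ and $\|x_k\|^2=O(\log k)$. Put $S_T=\sum_{k<T}\nu_k^2\sim\tau^2\beta^{-1}T^\beta\log^\alpha T$. Since $\sum_{k\ge1}\nu_k^4/S_k^2<\infty$, Kolmogorov's strong law gives $S_T^{-1}\sum_{k<T}\eta_k\eta_k^\top\to I$.

\emph{a) Estimation rate.} We follow the classical analysis of least squares~\cite{laiwei}. Let $\varepsilon_k$ be $w_k$ or $\eta_k$, and let $y_k$ be predictable for it, with $\sum_{k<T}\|y_k\|^2=O(T)$. By~\eqref{eq:sn}, uniformly over $\|v\|,\|v'\|\le1$,
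\begin{equation}
\Big|\sum_{k<T}(v^\top y_k)(v'^\top\varepsilon_k)\Big|\le O(\sqrt{\log T})\Big(1+\sum_{k<T}(v^\top y_k)^2\Big)^{1/2}. \label{eq:cross}
\end{equation}
Consequently $\sum_{k<T}(v^\top y_k+v'^\top\varepsilon_k)^2\ge\sum_{k<T}(v'^\top\varepsilon_k)^2-O(\log T)$. Apply this to $z_k=(x_k,u_k-\eta_k)+(0,\eta_k)$ and to $x_{k+1}=\Theta z_k+w_k$. For unit $v=(v_x,v_u)$ we obtain
\begin{align*}
v^\top V_Tv&\ge cS_T\|v_u\|^2-O(\log T),\\
v^\top V_Tv&\ge\frac12\sum_{k<T}(v_x^\top x_k)^2-\sum_{k<T}(v_u^\top u_k)^2\ge cT\|v_x\|^2-CT\|v_u\|^2-O(\log T).
\end{align*}
Use the second bound when $\|v_u\|$ is below a small constant, and the first otherwise. This gives $\lambda_{\min}(V_T)\ge cS_T$ for large $T$. By~\eqref{eq:sn}, $\|K_{1,k}-K^*\|^2=O(\log k/S_k)$, and so
\begin{equation}
\sum_{k<T}\|u_k-\eta_k-K^*x_k\|^2=O(T^{1-\beta}\log^{2-\alpha}T)=o(S_T). \label{eq:est}
\end{equation}

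\emph{b) Regret.} Let $H=R+B^\top P^*B$. Completing the square with the Riccati equation,
\[
\Reg(T)=\sum_{k<T}\|u_k-K^*x_k\|_H^2+\sum_{k<T}\big(\|w_k\|_{P^*}^2-J^*\big)+2\sum_{k<T}w_k^\top P^*\Theta z_k-\|x_T\|_{P^*}^2.
\]
The last three terms are $O(\sqrt{T\log T})=o(S_T)$, by the law of the iterated logarithm, \eqref{eq:cross} and the bound on $\|x_T\|$, respectively. By~\eqref{eq:est} and the triangle inequality, the first term is asymptotic to $\sum_{k<T}\|\eta_k\|_H^2\sim S_T\tr H$. \qed

\end{document}
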